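\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\on}{{\otimes n}}

\begin{document}

\title{Semantic Security from a Random Shift in Multiple Access Wiretap Channels with Entangled Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the inner bound of ZivariFard and Wang on the semantic secrecy capacity region of a two-user discrete memoryless multiple-access wiretap channel (MAC-WTC) with entangled transmitters. The proof has two steps. A single Jensen estimate controls both the decoding error and the leakage for uniform messages. Each transmitter then adds one private random shift to its messages in several blocks, which turns both averages into worst-case guarantees. No strong soft-covering lemma, concentration argument for codebooks, or typical set is needed. At every rate pair satisfying the strict inequalities of the bound, the leakage and the maximal error probability decay exponentially.
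\end{abstract}

\section{Introduction}
Reliability and secrecy are easiest to prove on average over the messages, but semantic security must hold for every message distribution. For the wiretap channel with one transmitter~\cite{Wyner,CK}, this gap is closed by deleting the bad messages. For a multiple-access channel (MAC), the message pairs that remain must form a product set, and deletion can cost rate. Dueck~\cite{Dueck} showed this for the error probability. Cuff~\cite{Cuff} pointed out the corresponding obstacle for secrecy. His remedy is strong soft covering: one shows that each message pair is insecure with doubly exponentially small probability over the codebook, and then takes a union bound.

Entanglement between the transmitters can increase the sum rate of a classical MAC, as Leditzky et al.~\cite{Leditzky} showed; see also~\cite{Seshadri}. Pereg et al.~\cite{Pereg} gave an inner bound for general channels, in which classical codewords select a measurement for each copy of a shared state.

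Without entanglement, achievable regions for the MAC-WTC were obtained by Tekin and Yener~\cite{Tekin} under weak secrecy, and by Yassaee and Aref~\cite{YA} and Wiese and Boche~\cite{WB} under strong secrecy. Frey et al.~\cite{Frey} reached semantic security by proving a strong soft-covering lemma for the MAC. ZivariFard and Wang~\cite{ZW} extended this approach to entangled transmitters. Their main coding theorem~\cite[Theorem~1]{ZW} rests on two strong soft-covering lemmas.

In this work, we prove that theorem in full by a different route. Take a code that is good for uniform messages, and regard its message sets as cyclic groups. To send $m^{(1)},\dots,m^{(k)}$, a transmitter draws a private uniform element $T$ and uses the code $k+1$ times, to send
\[
T,\quad m^{(1)}+T,\quad\dots,\quad m^{(k)}+T.
\]
Whatever the messages are, each block carries a uniform pair. The blocks are dependent, but error probability and leakage are both subadditive over memoryless blocks. Hence the worst case is at most $k+1$ times the original average, while the rate is multiplied by $k/(k+1)$. It remains to treat uniform messages, and there one inequality serves both receivers.

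The proofs in~\cite{Frey,ZW} split the output distribution into typical and atypical parts, apply nested Chernoff bounds and Janson's inequality, and time-share between corner points. They then take a union bound over messages and convert total variation to mutual information. Reliability needs a separate argument. The concentration step could be shortened with McDiarmid's inequality, as in the single-user analysis of Yagli and Cuff~\cite{YC}. That route would still need a bound on the mean, a concentration theorem, the union bound, and the conversion. Here only the bound on the mean remains, and the random shift replaces the rest.

The ingredients have clear precedents. Shifting by a shared random key is a standard way to equalize error probabilities. Cai~\cite{Cai} showed that randomized encoding closes the gap between average and maximal error on a MAC, and Pereg et al.~\cite{Pereg} showed that there is no gap with entangled transmitters. Sending a seed once and reusing it over many blocks is the seed recycling of Bellare and Tessaro~\cite{BT}; see also~\cite{WBseed}. Averaging over the unsent codewords inside a logarithm is the method of Hou and Kramer~\cite{HK}, used for MACs in~\cite{Helal}. Yassaee et al.~\cite{YAG} use a similar Jensen step for decoding. Obtaining exponential decay from a fractional power follows Hayashi~\cite{Hayashi}, and Hayashi and Chen~\cite{HC} give two-transmitter bounds of this kind for uniform messages. The codebooks and measurements are those of~\cite{Pereg,ZW}. Our contribution is the observation that a recycled private shift makes any strongly secret MAC-WTC code semantically secure, together with the short proof that results. For a single transmitter, the two secrecy criteria were recently compared in~\cite{BCCG}.

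Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} states the theorem and revisits the example of~\cite{ZW}, correcting one claim made about it. Section~\ref{sec:lemmas} states our two lemmas, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\textit{Notation:} All alphabets, including auxiliary ones, are finite, and all rates are nonnegative. We write $\log$ for the base-2 logarithm, $\bbH$ for entropy, $\bbI$ for mutual information, and $h$ for binary entropy. The $t$-th letter of $x^n$ is $x(t)$. The $n$-fold product of a distribution or channel $p$ is $p^\on$.

\section{Problem Statement for MAC-WTC}
\label{sec:problem}
We use the model of~\cite{ZW}. A memoryless channel $W_{YZ|X_1X_2}$ takes the input $X_i$ from Transmitter~$i$, for $i\in\{1,2\}$. It delivers $Y$ to the receiver and $Z$ to the eavesdropper.

\begin{definition}[Code with Entangled Transmitters]
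A code $C$ of length $n$ is specified by:
\begin{itemize}
\item finite message sets $\calM_1$ and $\calM_2$;
\item a bipartite quantum state, of which each transmitter holds one part;
\item local random variables $S_1$ and $S_2$, independent of each other and of the messages;
\item for each $i$ and each value $(m_i,s_i)$, a positive operator-valued measure (POVM) on the part held by Transmitter~$i$, whose outcome is the channel input $x_i^n$;
\item a decoder that maps $y^n$ to a message pair or to an error symbol.
\end{itemize}
It is a $(2^{nR_1},2^{nR_2},n)$ code if $|\calM_i|=\lfloor2^{nR_i}\rfloor$ for both $i$.
\end{definition}

Write $M=(M_1,M_2)$. Let $\err(C)$ be the error probability and $\ell(C)=\bbI(M;Z^n)$ the leakage, both for uniform $M$. Their worst-case versions are
\[
\err_{\max}(C)\triangleq\max_m\mathbb{P}(\hat M\ne m\mid M=m),
\qquad
\ell_{\max}(C)\triangleq\max_{P_M}\bbI(M;Z^n).
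\]
The second maximum is over all joint distributions, so the two messages may be dependent.

\begin{definition}[Secrecy Capacity Region]
\label{def:capacity}
A pair $(R_1,R_2)$ is achievable if some sequence of $(2^{nR_1},2^{nR_2},n)$ codes has $\err\to0$ and $\ell_{\max}\to0$. The closure of the set of such pairs is $\mathcal{C}_{\textup{ET-MAC-WTC}}(W)$.
\end{definition}

\section{Main Results for MAC-WTC with Entangled Transmitters}
\label{sec:main}
\subsection{Semantic Security with Maximal Error Probability}
Let $\mathfrak{P}$ be the set of distributions of the form
\begin{align}
p(u_0,u_1,u_2,x_1,x_2,y,z)={}&p(u_0)\,p(u_1|u_0)\,p(u_2|u_0)\nonumber\\
&\times\operatorname{Tr}\big[\big(L_1(x_1|u_0,u_1)\otimes L_2(x_2|u_0,u_2)\big)\Psi\big]\,W(y,z|x_1,x_2),
\label{eq:joint}
\end{align}
where $\Psi$ is a bipartite state and each $L_i(\cdot|u_0,u_i)$ is a POVM on its $i$-th part. For $p\in\mathfrak{P}$, put
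\begin{align*}
I_1^Y&\triangleq\bbI(U_1;Y|U_0,U_2),& I_2^Y&\triangleq\bbI(U_2;Y|U_0,U_1),& I_{12}^Y&\triangleq\bbI(U_1,U_2;Y|U_0),\\
I_1^Z&\triangleq\bbI(U_1;Z|U_0),& I_2^Z&\triangleq\bbI(U_2;Z|U_0),& I_{12}^Z&\triangleq\bbI(U_1,U_2;Z|U_0).
\end{align*}
With the convention $R_{12}\triangleq R_1+R_2$, define
\begin{align*}
\calB_1&\triangleq\big\{(R_1,R_2):R_A<I_A^Y-I_A^Z\text{ for all }A\in\{1,2,12\}\big\},\\
\calB_2&\triangleq\big\{(R_1,0):R_1<I_1^Y-\bbI(U_1;Z|U_0,U_2)\big\},\\
\calB_3&\triangleq\big\{(0,R_2):R_2<I_2^Y-\bbI(U_2;Z|U_0,U_1)\big\}.
\end{align*}

\begin{theorem}
\label{thm:main}
Let $p\in\mathfrak{P}$ and $(R_1,R_2)\in\calB_1\cup\calB_2\cup\calB_3$. There is $\gamma>0$ such that, for every sufficiently large $N$, some $(2^{NR_1},2^{NR_2},N)$ code with shared state $\Psi^{\otimes N}$ satisfies
\[
\err_{\max}\le2^{-\gamma N}\qquad\text{and}\qquad\ell_{\max}\le2^{-\gamma N}.
\]
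In particular,
\begin{equation}
\bigcup_{p\in\mathfrak{P}}(\calB_1\cup\calB_2\cup\calB_3)\subseteq\mathcal{C}_{\textup{ET-MAC-WTC}}(W).
\label{eq:inner}
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:main}. The inclusion~\eqref{eq:inner} is~\cite[Theorem~1]{ZW}. The proof there also gives exponentially small leakage, with vanishing average error probability.

Our argument also applies to the whole capacity region.

\begin{corollary}[Equivalence of Criteria]
\label{cor:equiv}
The region in Definition~\ref{def:capacity} is unchanged if its requirement is weakened to $\err,\ell\to0$ or strengthened to $\err_{\max},\ell_{\max}\to0$.
\end{corollary}

\begin{remark}[Transmitters without Entanglement]
If both parts of $\Psi$ are one-dimensional, then $L_i(x_i|u_0,u_i)$ is a classical prefix channel and our codes use no shared resource. Thus Theorem~\ref{thm:main} also covers the semantically secure region of~\cite{Frey}.
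\end{remark}

\subsection{Example}
The quantum advantage in~\cite{ZW} is shown on the following channel. The inputs are $x_i=(q_i,a_i)\in\{1,2,3\}\times\{0,1\}^3$. They \emph{win} if $a_1$ has even parity, $a_2$ has odd parity, and $a_1(q_2)=a_2(q_1)$. On winning inputs, $Y=(q_1,q_2)$ and $Z$ is uniform on $\{1,2,3\}^2$. On losing inputs, the roles of $Y$ and $Z$ are exchanged.

Entangled players can answer every pair of questions $(q_1,q_2)$ so as to win with certainty~\cite{Brassard}. If each transmitter uses a ternary message as its question, the error and the leakage are both zero. This achieves the sum rate $2\log3\approx3.17$, which is optimal because $Y$ takes nine values. Without entanglement the sum rate is at most $3.02$, even with no secrecy constraint~\cite{Seshadri}. Randomness shared by the transmitters does not change that bound, since it can be fixed to the value with the smallest average error. This is the separation found in~\cite{ZW}.

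\begin{remark}[Individual Rates in the Example]
It is further stated in~\cite[Theorem~4]{ZW} that neither rate can exceed $\log3$ on this channel. That claim is incompatible with~\eqref{eq:inner}. Take $U_0$ and $U_2$ constant and $X_2=(1,111)$. Let $U_1=*$ with probability $\epsilon=0.015$, and otherwise let $U_1$ be uniform on $\{1,2,3\}$. For $U_1\ne*$, send the winning input $(U_1,110)$. For $U_1=*$, send the losing input $(q,000)$ with $q$ uniform. Then
\begin{align*}
\bbI(U_1;Y)&=\log3+h(2\epsilon/3)+2\epsilon/3-\epsilon\log9,\\
\bbI(U_1;Z)&\le\log9-\bbH(Z|U_1)=\epsilon\log3.
\end{align*}
The difference exceeds $\log3+0.019$, so $(\log3+0.019,\,0)\in\calB_2$. The sum-rate separation is unaffected.
\end{remark}

\section{From Uniform Messages to Arbitrary Messages}
\label{sec:lemmas}
Theorem~\ref{thm:main} follows from two lemmas. The first holds for every code, and it takes the place of strong soft covering.

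\begin{lemma}[Random Shift]
\label{lem:shift}
Let $C$ be a code of length $n$ with message sets $\calM_1,\calM_2$, and let $k\ge1$ be an integer. There is a code $C'$ of length $(k+1)n$ with message sets $\calM_1^k,\calM_2^k$, using $k+1$ copies of the state of $C$, such that
\[
\err_{\max}(C')\le(k+1)\,\err(C)\qquad\text{and}\qquad\ell_{\max}(C')\le(k+1)\,\ell(C).
\]
\end{lemma}
Lemma~\ref{lem:shift} is proved in Appendix~\ref{app:shift}. The second lemma supplies the code $C$.

\begin{lemma}[Uniform Messages]
\label{lem:uniform}
Let $p\in\mathfrak{P}$ and $(R_1,R_2)\in\calB_1\cup\calB_2\cup\calB_3$. There are $c,\beta>0$ such that, for every $n$, some code $C$ of length $n$ with $|\calM_i|=\lceil2^{nR_i}\rceil$ and shared state $\Psi^\on$ satisfies
\[
\err(C)+\ell(C)\le c\,2^{-\beta n}.
\]
\end{lemma}
In substance, this is the strong secrecy theorem of~\cite{YA,WB} for the classical channel $p_{YZ|U_0U_1U_2}$. Appendix~\ref{app:uniform} proves it from first principles.

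\section{Conclusion}
\label{sec:conclusion}
For the discrete memoryless MAC-WTC with entangled transmitters, semantic security and small maximal error follow from their average versions at an arbitrarily small loss of rate. The inner bound of~\cite{ZW} therefore needs only an expectation over random codebooks. The shift divides the exponent by $k+1$, and we have not tried to optimize it. We do not reprove the doubly exponential estimates of~\cite{Frey,ZW}, which describe typical random codebooks and are of separate interest.

\appendices

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:equiv}}
\label{app:main}
The inequalities defining the three regions are strict. Hence there is an integer $k\ge1$ such that $\frac{k+2}{k}(R_1,R_2)$ still lies in $\calB_1\cup\calB_2\cup\calB_3$. Given $N$, put $n=\lfloor N/(k+1)\rfloor$. For large $N$,
\[
(k+1)n\le N\le(k+2)n.
\]
Apply Lemma~\ref{lem:uniform} at the enlarged rates, and then Lemma~\ref{lem:shift}. The resulting code has length $(k+1)n$, gives Transmitter~$i$ at least $2^{(k+2)nR_i}\ge2^{NR_i}$ messages, and satisfies
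\[
\err_{\max}+\ell_{\max}\le(k+1)\,c\,2^{-\beta n}.
\]
Discard the surplus messages, and pad to length $N$ with fixed inputs. Neither operation increases $\err_{\max}$ or $\ell_{\max}$. Theorem~\ref{thm:main} follows with any $0<\gamma<\beta/(k+1)$.

For Corollary~\ref{cor:equiv}, start instead from any sequence of codes of rates $(R_1,R_2)$ with $\err,\ell\to0$. For each fixed $k$, shifting, discarding, and padding give codes of rates $\frac{k}{k+2}(R_1,R_2)$ with $\err_{\max},\ell_{\max}\to0$. Let $k\to\infty$ and use that the regions are closed. \hfill$\square$

\section{Proof of Lemma~\ref{lem:shift}}
\label{app:shift}
Identify each $\calM_i$ with a cyclic group, and let $G=\calM_1\times\calM_2$. A message pair of $C'$ is a list $\mathbf{M}=(M^{(1)},\dots,M^{(k)})\in G^k$, and Transmitter~$i$ knows the $i$-th coordinate of each entry. Put $M^{(0)}=0$.

Transmitter~$i$ privately draws a uniform $T_i\in\calM_i$, so that $T=(T_1,T_2)$ is uniform on $G$ and independent of $\mathbf{M}$. In block $b=0,\dots,k$, the transmitters send
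\[
K^{(b)}=M^{(b)}+T
\]
with the code $C$, using fresh local randomness and a fresh copy of its state. The receiver decodes each block and outputs $\hat K^{(b)}-\hat K^{(0)}$ for $b=1,\dots,k$.

Let $\mathbf{M}$ have any distribution. Each $K^{(b)}$ is uniform on $G$, so each block is decoded wrongly with probability $\err(C)$. The error probability of $C'$ is therefore at most $(k+1)\err(C)$. Taking $\mathbf{M}$ constant gives the first claim.

Let $\mathbf{Z}=(Z^{(0)},\dots,Z^{(k)})$ be the blocks seen by the eavesdropper. Given $(\mathbf{M},T)$, they are independent, and the law of $Z^{(b)}$ depends only on $K^{(b)}$. Hence
\[
\bbI(\mathbf{M};\mathbf{Z})\le\bbI(\mathbf{M},T;\mathbf{Z})
=\bbH(\mathbf{Z})-\sum_{b=0}^k\bbH(Z^{(b)}|K^{(b)})
\le\sum_{b=0}^k\bbI(K^{(b)};Z^{(b)})=(k+1)\,\ell(C).
\]
This is the second claim. \hfill$\square$

\section{Proof of Lemma~\ref{lem:uniform}}
\label{app:uniform}
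We first take $(R_1,R_2)\in\calB_1$. The other two regions are treated at the end.

\subsection{Random Codebook Generation}
Choose $R_1',R_2'$, with sum $R_{12}'$, such that
\begin{equation}
I_A^Z<R_A'<I_A^Y-R_A\qquad\text{for all }A\in\{1,2,12\}.
\label{eq:rates}
\end{equation}
To see that this is possible, note that all three intervals are nonempty. As $R_1'$ and $R_2'$ range over the first two, their sum ranges over $(I_1^Z+I_2^Z,\ I_1^Y+I_2^Y-R_{12})$. This contains the third interval, because the independence of $U_1$ and $U_2$ given $U_0$ implies $I_1^Z+I_2^Z\le I_{12}^Z$ and $I_{12}^Y\le I_1^Y+I_2^Y$.

Let $\calS_i$ be a set of size $\lceil2^{nR_i'}\rceil$, and let $\calJ_i=\calM_i\times\calS_i$. Draw $U_0^n$ from $p_{U_0}^\on$. Given $U_0^n$, draw the codewords $U_i^n(j_i)$, for $i\in\{1,2\}$ and $j_i\in\calJ_i$, independently from $p_{U_i|U_0}^\on(\cdot|U_0^n)$. We write $C$ for this codebook, including $U_0^n$, and for the code it defines.

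\subsection{Encoding}
Transmitter~$i$ draws a uniform $S_i\in\calS_i$ and sets $J_i=(M_i,S_i)$ and $\bar U_i^n=U_i^n(J_i)$. At time $t$ it measures its part of the $t$-th copy of $\Psi$ with $L_i(\cdot|U_0(t),\bar U_i(t))$ and sends the outcome.

The state, the measurements, and the channel are all products over $t$. So, given $C$ and $J=(J_1,J_2)$, the outputs have the law $p^\on_{YZ|U_0U_1U_2}(\cdot|U_0^n,\bar U_1^n,\bar U_2^n)$. The rest of the proof is classical. The index $J$ is uniform and independent of $C$, and the letters of $(U_0^n,\bar U_1^n,\bar U_2^n,Y^n,Z^n)$ are i.i.d.\ according to~\eqref{eq:joint}.

\subsection{One Estimate for Both Receivers}
For an output $O\in\{Y,Z\}$, an index pair $j=(j_1,j_2)$, and a set $A\subseteq\{1,2\}$, define the random variables
\[
w^O(j)\triangleq p^\on\big(O^n\,\big|\,U_0^n,U_1^n(j_1),U_2^n(j_2)\big),
\qquad
v_A^O\triangleq p^\on\big(O^n\,\big|\,U_0^n,(\bar U_i^n)_{i\in A}\big).
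\]
Each $v_A^O$ is positive with probability one, and $w^O(J)=v_{12}^O$.

Condition on $F=(J,U_0^n,\bar U_1^n,\bar U_2^n,Y^n,Z^n)$. The unsent codewords do not affect the outputs, so they remain independent with laws $p_{U_i|U_0}^\on(\cdot|U_0^n)$. Since $p(u_1,u_2|u_0)=p(u_1|u_0)p(u_2|u_0)$, averaging over them gives
\[
\bbE[w^O(j)\mid F]=v_A^O,\qquad\text{where }A=\{i:j_i=J_i\}.
\]
Let $\calD_i\subseteq\calJ_i$ be a set of size $d_i$ that is determined by $J_i$ and contains it. Let $r>0$ be a function of $F$. Jensen's inequality, applied conditionally on $F$, yields
\begin{equation}
\bbE\log\frac{\sum_{j\in\calD_1\times\calD_2}w^O(j)}{r}
\le\bbE\log\frac{v_{12}^O+(d_1-1)v_2^O+(d_2-1)v_1^O+(d_1-1)(d_2-1)v_\emptyset^O}{r}.
\label{eq:jensen}
\end{equation}

\subsection{Decoding and Error Probability Analysis}
The receiver finds a most probable $J$ given $(Y^n,C)$ and outputs its message part. Every distribution $\pi$ satisfies
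\[
1-\max_j\pi(j)\le-\log\max_j\pi(j)\le\bbH(\pi).
\]
Applied to the posterior, this gives $\bbE\,\err(C)\le\bbH(J|Y^n,C)$. The posterior probability of the true index is $v_{12}^Y/\sum_jw^Y(j)$. Thus $\bbH(J|Y^n,C)$ is the left side of~\eqref{eq:jensen} with $O=Y$, $\calD_i=\calJ_i$, and $r=v_{12}^Y$. Therefore
\begin{equation}
\bbE\,\err(C)\le\bbE\log\left(1+|\calJ_1|\frac{v_2^Y}{v_{12}^Y}+|\calJ_2|\frac{v_1^Y}{v_{12}^Y}+|\calJ_1||\calJ_2|\frac{v_\emptyset^Y}{v_{12}^Y}\right).
\label{eq:error}
\end{equation}

\subsection{Security Analysis}
For a fixed codebook and any distribution $Q$ on output sequences, nonnegativity of relative entropy gives
\[
\bbI(M;Z^n)\le\bbE\log\frac{P(Z^n|M)}{Q(Z^n)}.
\]
Here $P(Z^n|M)$ is the average of $w^Z(j)$ over $\calD_1\times\calD_2$, where $\calD_i=\{M_i\}\times\calS_i$. Choose $Q=p_{Z|U_0}^\on(\cdot|U_0^n)$, so that $Q(Z^n)=v_\emptyset^Z$, and average over the codebook. Then~\eqref{eq:jensen} with $O=Z$ and $r=|\calS_1||\calS_2|v_\emptyset^Z$ gives
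\begin{equation}
\bbE\,\ell(C)\le\bbE\log\left(1+\frac{v_1^Z}{|\calS_1|v_\emptyset^Z}+\frac{v_2^Z}{|\calS_2|v_\emptyset^Z}+\frac{v_{12}^Z}{|\calS_1||\calS_2|v_\emptyset^Z}\right).
\label{eq:leak}
\end{equation}

\subsection{Selection of a Code}
Consider the six terms added to $1$ in~\eqref{eq:error} and~\eqref{eq:leak}. Each is at most $16\prod_{t=1}^n\xi_t$, where the $\xi_t$ are i.i.d.\ copies of a positive, finitely valued variable $\xi$ that does not depend on $n$. The factor $16$ accounts for rounding up the four set sizes. For example, the first terms of~\eqref{eq:error} and~\eqref{eq:leak} correspond to
\[
\xi=2^{R_1+R_1'}\frac{p(Y|U_0,U_2)}{p(Y|U_0,U_1,U_2)}
\qquad\text{and}\qquad
\xi=2^{-R_1'}\frac{p(Z|U_0,U_1)}{p(Z|U_0)}.
\]
The six values of $\bbE\log\xi$ are $R_A+R_A'-I_A^Y$ and $I_A^Z-R_A'$, for $A\in\{1,2,12\}$. By~\eqref{eq:rates}, they are all negative.

Each function $s\mapsto\bbE\,\xi^s$ therefore equals $1$ at $s=0$ and has negative derivative there. So there are $s\in(0,1]$ and $\beta>0$ with $\bbE\,\xi^s\le2^{-\beta}$ in all six cases. For nonnegative numbers $x_a$, subadditivity of $x\mapsto x^s$ gives
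\[
\log\Big(1+\sum_ax_a\Big)\le\frac1s\log\Big(1+\sum_ax_a^s\Big)\le\frac{1}{s\ln2}\sum_ax_a^s.
\]
Applying this to~\eqref{eq:error} and~\eqref{eq:leak}, we obtain
\begin{equation}
\bbE[\err(C)+\ell(C)]\le\frac{96}{s\ln2}\,2^{-\beta n}.
\label{eq:final}
\end{equation}
Some codebook does at least as well as the mean. This proves the lemma for $\calB_1$.

\subsection{The Regions $\calB_2$ and $\calB_3$}
For $(R_1,0)\in\calB_2$, use the same construction with
\[
R_2'=0,\qquad\bbI(U_1;Z|U_0,U_2)<R_1'<I_1^Y-R_1.
\]
Transmitter~2 now has a single codeword, so $d_2=1$ and the numerator on the right of~\eqref{eq:jensen} is $v_{12}^O+(d_1-1)v_2^O$. Moreover, $\bar U_2^n$ is determined by the codebook. We may therefore choose $Q=p_{Z|U_0U_2}^\on(\cdot|U_0^n,\bar U_2^n)$ and $r=|\calS_1|v_2^Z$ in the security analysis. The two bounds become
\[
\bbE\,\err(C)\le\bbE\log\left(1+|\calJ_1|\frac{v_2^Y}{v_{12}^Y}\right),
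\qquad
\bbE\,\ell(C)\le\bbE\log\left(1+\frac{v_{12}^Z}{|\calS_1|v_2^Z}\right).
\]
The corresponding values of $\bbE\log\xi$ are $R_1+R_1'-I_1^Y$ and $\bbI(U_1;Z|U_0,U_2)-R_1'$. Both are negative, so~\eqref{eq:final} follows as before. Exchanging the transmitters gives $\calB_3$. \hfill$\square$

\end{document}
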